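# Bounding the Bias of Black-Box Solution Samplers: A Dichotomy Over All Finite Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

We study samplers that access a formula only by adding side constraints to one copy of it and asking a solver for an arbitrary solution. If the formula has $n$ variables and $Z$ solutions, how much probability can be guaranteed to every solution? We answer this question, up to a constant factor in the exponent, for every language of side constraints over a fixed finite domain that contains equality and the unit constraints. If every definable set of at least two values supports a form of addition, a constant number of solver calls guarantees probability $Z^{-O(1)}$. For every other language, the best worst-case guarantee with polynomially many calls is $Z^{-\Theta(\log(n/\log Z))}$, for $Z$ between a large polynomial and a small exponential in $n$. That guarantee is already attained by $O(n^2)$ calls that only fix variables, so the rest of such a language is of essentially no help. The lower bound is unconditional and allows any number of side constraints and auxiliary variables.

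## 1 Introduction

Constraint solvers find solutions very effectively, but they offer no control over which solution is returned. A sampler built on a solver must therefore steer it by adding constraints. Hashing methods add random parity constraints and obtain nearly uniform samples [4, 5, 7]. The SearchTreeSampler of Ermon, Gomes and Selman [1] instead explores partial assignments level by level. It performs well experimentally, but its analysis covers one level at a time and assumes a uniform input to that level.

These two approaches raise a basic question. What can be guaranteed with partial assignments alone, and which other constraints improve the guarantee? Finite-domain solvers accept many kinds of constraints, and auxiliary variables allow them to be combined in arbitrarily complicated ways.

In this paper we measure a sampler by its least likely solution. A sampler has *bias exponent* $\alpha$ on a formula with $Z$ solutions if it outputs each of them with probability at least $Z^{-\alpha}$. Uniform sampling corresponds to $\alpha=1$. A bounded exponent is a weaker requirement, which says that no solution is undersampled by more than a polynomial in $Z$.

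We classify all finite-domain constraint languages with equality and unit constraints by the exponent they allow in the black-box setting. There are two cases. The languages that we call *solvable* give a bounded exponent with a bounded number of calls. For all others, the optimal worst-case exponent with polynomially many calls is $\Theta(\log n)$, and it is attained by a level-by-level sampler that uses only partial assignments. A Boolean language is solvable exactly when it can express XOR. The language of coset constraints over a finite group is solvable exactly when the group is solvable.

Most of the work lies in the lower bound, which has three parts. We first show that a language that is not solvable is preserved by an operation whose output hides its inputs. We then prove a dimension-free inequality showing that sets closed under such an operation cannot act like the cells of a hash function. Finally, we build a sequence of nested solution clusters in which the sampler pays a factor $Z^{\Omega(1)}$ in probability for every cluster that it passes.

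## 2 Problem Definition

Fix a domain $D$ of size $d\ge2$. A formula $F$ over $x_1,\dots,x_n$ has a nonempty solution set $S_F\subseteq D^n$ of size $Z$. We place no restriction on $S_F$. Logarithms written $\log$ are in base 2.

A *language* $\Delta$ is a possibly infinite set of relations on $D$. We always assume that it contains equality and every unit constraint $x=a$. A *side formula* $G(x,v)$ is a finite conjunction of constraints from $\Delta$ on $x$ and on auxiliary variables $v$. The relations of the form $\{x:\exists v\,G(x,v)\}$ are called *expressible*.

A *sampler* is a randomized algorithm that knows $n$ and accesses $F$ only through *calls*. In a call it chooses $G$, and the solver returns some solution of $F\wedge G$ or reports that there is none. Calls may be adaptive. A guarantee must hold for every correct solver.

**Definition 1.** A set $B\subseteq D$ *supports addition* if there is a map $\varphi$ from $B$ onto a nontrivial abelian group such that
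$$\{(x,y,z)\in B^3:\varphi(x)+\varphi(y)=\varphi(z)\}$$
is expressible. The language $\Delta$ is *solvable* if every expressible $B\subseteq D$ with $|B|\ge2$ supports addition.

Our main result is the following.

**Theorem 1.** *Fix $D$ and $\Delta$.*

*(a) There is a sampler that makes $O(dn^2)$ calls, uses only unit constraints, and has bias exponent $1+\ln(n/\log_d Z)$ whenever $Z\ge2$.*

*(b) If $\Delta$ is solvable, there is a sampler that makes at most $d$ calls and has bias exponent $3d\log(2d)$.*

*(c) If $\Delta$ is not solvable, there is $c>0$ such that the following holds for all large $n$ and all integers $N$ with $n\le N\le2^{cn}$. For every sampler making at most $N^c$ calls, there are a formula with $N^2\le Z\le2N^2$, a solver, and a set $S^*$ of at least $(1-N^{-1/2})Z$ solutions such that*
$$\Pr[\text{output}\in S^*]\le N^{-c\log(n/\log N)}.$$

*The samplers in (a) and (b) run in polynomial time apart from their calls. Part (c) places no limit on computation or on the size of side formulas.*

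The bound in (c) applies to the *total* probability of almost all solutions. It covers a sampler with $n^a$ calls as soon as $N\ge\max\{n,n^{a/c}\}$, and then matches (a) up to a constant factor in the exponent.

## 3 Background on Solver-Based Sampling

### 3.1 Partial Assignments

Following [1], a *pseudosolution* is a partial assignment that extends to a solution. SearchTreeSampler maintains a population of pseudosolutions and extends it along a fixed variable order. Its blocking clauses can be simulated by polynomially many calls with unit constraints, so Theorem 1(c) applies to it.

It is also observed in [1] that a random variable order with random feasible values does not give uniform samples. The bias can in fact be extreme. If the solutions are the $n+1$ Boolean vectors with at most one 1, this procedure outputs the zero vector with probability $2^{-n}$.

### 3.2 Hashing

The use of random hash functions with an NP oracle goes back to Sipser [2], Stockmeyer [3], and Jerrum, Valiant and Vazirani [4]. Solver-based versions use XORs [5] or their finite-domain analogues [6]. With unrestricted side formulas, $O(\log n)$ calls suffice for almost uniform sampling at a fixed tolerance [7]. Part (b) of Theorem 1 applies the hashing idea recursively to the domain.

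### 3.3 Oracle Lower Bounds

Stockmeyer [3] proved lower bounds for estimating the size of a search tree. Chakraborty, Chakraborty, Kumar and Meel [8] showed that approximate counting needs $\tilde\Omega(\log n)$ calls even with unrestricted side formulas. Dell, Lapinskas and Meeks [9] obtained nearly tight counting bounds for two independence oracles on hypergraphs. These are the closest earlier results that we know. They concern particular oracles and constant error probability, whereas we need to treat every language and much smaller probabilities.

The bias exponent is also related to language compression [10]. If a decoder recovers every solution from some string of $\alpha\log Z$ bits, running it on a random string gives exponent $\alpha$. Part (c) therefore also limits black-box decoders.

### 3.4 Polymorphisms

An operation $t:D^k\to D$ is a *polymorphism* of $\Delta$ if every relation in $\Delta$ is closed under applying $t$ coordinatewise. Because of the unit constraints, polymorphisms are *idempotent*: $t(a,\dots,a)=a$.

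Let $\mathcal C$ be a set of operations on a finite set $B$ that contains the projections and is closed under composition. A *polynomial* is an operation of $\mathcal C$ with some arguments fixed to constants. A *congruence* is an equivalence relation preserved by all unary polynomials. The algebra $(B,\mathcal C)$ is *abelian* if $t(a,\mathbf c)=t(a,\mathbf c')$ always implies $t(b,\mathbf c)=t(b,\mathbf c')$. We use three published results. In the last two, $\theta$ is a maximal proper congruence.

**Fact 1** [11]. A nonempty relation is expressible if and only if it is closed under all polymorphisms of $\Delta$.

**Fact 2** [13, 14]. If $\mathcal C$ is idempotent and $B/\theta$ is abelian, then either $B/\theta$ has two elements and all operations act on it as projections, or $B/\theta$ is an abelian group on which every operation acts as $\sum_j\lambda_j(x_j)$ for endomorphisms $\lambda_j$.

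**Fact 3** [12, Theorems 2.8, 2.11, 5.7 and Lemma 4.15]. If $B/\theta$ is not abelian, there is a unary polynomial $e$ with $e\circ e=e$ whose range $U$ meets at least two $\theta$-classes. Moreover, there are an element $1\in U$ and a binary polynomial $\sqcap$ with $u\sqcap1=1\sqcap u=u\sqcap u=u$ for all $u\in U$.

Linear equations also determine when local consistency decides satisfiability [15]. There the question is whether a language can simulate equations somewhere. Solvability asks for equations on every expressible set of at least two values.

## 4 Two Black-Box Samplers

### 4.1 A Sweeping Strategy

Our first sampler keeps one pseudosolution $\sigma$ on a growing set $V$ of variables. The step $\mathrm{Resample}(u)$ sets $\sigma(u)$ to a uniformly random value among those that make $\sigma$ a pseudosolution on $V$. It takes $d$ calls. The variables are ordered by their indices.

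**Algorithm 1** SweepSampler

1. Let $V=\emptyset$ and let $\sigma$ be empty.
2. For $i=1,\dots,n$:
   - Choose $v\notin V$ uniformly at random, add it to $V$, and run $\mathrm{Resample}(v)$.
   - Run $\mathrm{Resample}(u)$ for all $u\in V$ with $u<v$, in decreasing order.
3. Return $\sigma$.

The algorithm makes at most $dn(n+1)/2$ calls. Interleaving extensions with Gibbs updates is the resample-move idea of [16]. The analysis reverses the run, as in annealed importance sampling [17], and uses a leave-one-out bound similar in spirit to [18]. It does not require the Gibbs updates to mix.

### 4.2 Analysis

*Proof of Theorem 1(a).* Fix a solution $x$. The *backward process* starts with $\sigma=x$ and with all variables in $V$. For $i=n,\dots,1$, it chooses $v\in V$ uniformly and resamples all $u\in V$ with $u<v$ in increasing order. It then records the number $d_i$ of feasible values of $v$, given the rest of $\sigma$, and deletes $v$.

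Reversal is a bijection between backward runs from $x$ and forward runs ending at $x$. In both directions the order of the variables has probability $1/n!$. Resampling an already assigned variable has the same probability in both directions, since its set of feasible values is the same. The forward run has one additional factor $1/d_i$ for each newly added variable. By Jensen's inequality,
$$\Pr[\text{output}=x]=\mathbb E\prod_i d_i^{-1}\ \ge\ \exp\Big(-\sum_i\mathbb E\ln d_i\Big),$$
where the expectations refer to the backward process.

Condition on $(V,\sigma)$ at the start of backward step $i$, and imagine resampling all $i$ variables of $V$ in increasing order. Each variable is set once, so the final assignment determines every choice made. By the chain rule, its entropy is the sum over $v\in V$ of the expected natural logarithm of the number of choices at $v$. The final assignment is a pseudosolution on $V$, so this entropy is at most $\ln Z$.

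The backward process stops this sweep at a uniformly random variable. Hence $\mathbb E\ln d_i\le\min\{\ln d,(\ln Z)/i\}$, and
$$\sum_{i=1}^n\mathbb E\ln d_i\le\int_0^n\min\Big\{\ln d,\frac{\ln Z}{s}\Big\}\,ds=\Big(1+\ln\frac n{\log_dZ}\Big)\ln Z.\qquad\square$$

### 4.3 Solvable Languages

Suppose that $B$ supports addition through $\varphi_B:B\to A_B$. Every equation $\sum_{i\in J}\varphi_B(x_i)=\gamma$ on variables ranging over $B$ then has a side formula of size $O(n)$. Auxiliary variables hold the partial sums, and unit constraints supply the constants. In particular, the fibres of $\varphi_B$ are expressible.

If $\Delta$ is solvable, we can therefore split $D$ into fibres, split these again, and continue down to singletons. This gives a tree with at most $d-1$ internal nodes.

**Algorithm 2** RefinementSampler

1. Give every variable the domain $D$. Draw $m\ge1$ with probability $2^{-m}$, and cap it at $\lceil n\log d\rceil+1$.
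2. Visit the internal nodes $B$ from the top down. Let $I$ be the set of variables whose current domain is $B$. If $I\ne\emptyset$:
   - Draw $m$ independent equations $\sum_{i\in J}\varphi_B(x_i)=\gamma$, with $J\subseteq I$ and $\gamma\in A_B$ uniform.
   - Call the solver with these equations and all current domains. If there is no solution, return the solver's answer on $F$ alone.
   - Otherwise let $y$ be the answer. Replace the domain of each $i\in I$ by the fibre containing $y_i$.
3. Return the last answer.

*Proof of Theorem 1(b).* The algorithm makes at most $d$ calls and always returns a solution, so assume $Z\ge2$. Fix a solution $x$ and put $m_0=\lceil\log Z\rceil+1\le3\log Z$. We have $m=m_0$ with probability at least $2^{-m_0}$.

Suppose that $m=m_0$ and that $x$ lies in the current domains when $B$ is visited. It satisfies the new equations with probability $|A_B|^{-m_0}\ge d^{-m_0}$. Given this event, a solution $y$ in the current domains with $\varphi_B(y_i)\ne\varphi_B(x_i)$ for some $i\in I$ satisfies them with probability at most $2^{-m_0}$. Thus, with conditional probability at least $1/2$, no such $y$ survives and $x$ remains in the refined domains.

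If this happens at every node, the output is $x$. Consequently
$$\Pr[\text{output}=x]\ge2^{-m_0}(2d^{m_0})^{-(d-1)}\ge(2d)^{-dm_0}\ge Z^{-3d\log(2d)}.\qquad\square$$

## 5 Languages Without Addition

Let $t$ be an operation on a set $B$ of size $q\ge2$. For a set $K$ of its arguments and $j\in K$, define a graph $\Gamma_t(K,j)$ on $B$. It joins $u$ and $u'$ if there are inputs $x,x'$ with
$$t(x)=t(x'),\qquad x_j=u,\quad x'_j=u',\qquad x_l=x'_l\ \text{ for all } l\in K\setminus\{j\}.$$
If this graph is disconnected, the output and the other arguments in $K$ always reveal the component containing $x_j$.

Call $K$ *rigid* if $\Gamma_t(K,j)$ is disconnected for every $j\in K$. Enlarging $K$ only removes edges, so unions of rigid sets are rigid. Let $K(t)$ be the largest rigid set.

**Definition 2.** The operation $t$ is *blurring* if $K(t)=\emptyset$.

Boolean AND and majority are blurring. Projections and $x\oplus y\oplus z$ are not. By removing arguments one at a time, we can order the arguments of a $k$-ary blurring operation so that
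$$\Gamma_t(\{j,\dots,k\},j)\ \text{ is connected for } j=1,\dots,k.\tag{1}$$
This condition resembles the triangular systems of identities used in universal algebra [12, 20]. The device of merging operations in Step 3 below comes from Taylor [19].

**Theorem 2.** *If an expressible set $B$ with $|B|\ge2$ does not support addition, then some polymorphism of $\Delta$ restricts to a blurring operation on $B$.*

*Proof.* Let $\mathcal C$ consist of the restrictions of the polymorphisms to $B$. By Fact 1, there is no map from $B$ onto a nontrivial abelian group under which every operation of $\mathcal C$ acts as a sum of endomorphisms. This includes maps onto $\mathbb Z_2$ under which they all act as projections. By Fact 2, $B/\theta$ is non-abelian for every maximal proper congruence $\theta$.

All compositions below use disjoint variables in different branches. If $s$ is a subterm of such a composition $f$, then
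$$K(f)\cap\mathrm{vars}(s)\subseteq K(s).\tag{2}$$
Indeed, two inputs on which $s$ agrees extend to inputs on which $f$ agrees, by fixing the other variables. Hence the left side of (2) is rigid for $s$.

Call a pair $\{u,u'\}$ *free for $t$* if two inputs that agree on $K(t)$ give the values $u$ and $u'$. Call it *free* if it is free for some $t\in\mathcal C$.

**Step 1: the free pairs form a connected graph.** By (2), the image of a free pair under a unary polynomial is free. The components of the graph therefore form a congruence. Suppose that this congruence is contained in a maximal proper congruence $\theta$.

Take $e,U,1,\sqcap$ from Fact 3, and write $e(x)\sqcap e(y)=t(x,y,\mathbf c)$ with $t\in\mathcal C$. For every $u\in B$,
$$t(1,u,\mathbf c)=t(u,u,\mathbf c)=t(u,1,\mathbf c)=e(u).$$
Every graph belonging to the argument $x$ or $y$ thus joins $1$ to every $u$, so neither argument is in $K(t)$. It follows that all pairs in $U$ are free. This is a contradiction, because $U$ meets two $\theta$-classes.

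**Step 2: one operation $g_0$ witnesses all free pairs.** Given $t,s\in\mathcal C$, form $f$ by substituting a separate copy of $s$ for each argument of $t$ in $K(t)$. We claim that $K(f)$ lies within the copies of $K(s)$.

By (2), it suffices to show that the set $J$ of unsubstituted arguments in $K(f)$ is empty. Otherwise $J\cup K(t)$ is not rigid for $t$, so $\Gamma_t(J\cup K(t),j)$ is connected for some $j\in J$. Each of its edges is an edge of $\Gamma_f(K(f),j)$, as we see by filling each copy of $s$ with a constant. This contradicts the rigidity of $K(f)$ and proves the claim.

A pair that is free for $t$ is now free for $f$, again by filling the copies with constants. A pair that is free for $s$ is also free for $f$. To obtain the value $u$, give every copy the input that produces $u$ and set all other arguments to $u$. Repeating this construction gives $g_0$.

**Step 3: an operation $g$ for the upper levels.** Both $t$ and $s$ can be obtained from $t(s(\cdots),\dots,s(\cdots))$ by identifying variables. Hence any finite list of operations in $\mathcal C$ can be obtained from a single $g\in\mathcal C$ in this way.

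Put all binary operations of $\mathcal C$ on the list. For each nonconstant $\varphi:B\to\{0,1\}$, also include an operation $t$ for which no identity $\varphi(t(x))=\varphi(x_j)$ holds. Such an operation exists by the first paragraph of the proof.

Let $k$ be the arity of $g$. Write $u\to_jv$ if $g(x)=v$ for some $x$ with $x_j=u$. This relation is reflexive and has two further properties.

- Its undirected graph is connected. Otherwise the indicator $\varphi$ of a component would satisfy $\varphi(g(x))=\varphi(x_j)$, and every operation on the list would satisfy an identity of this form.
- If $u\to_ju'$ and $s\in\mathcal C$ is binary, then $u\to_jz\to_js(u',u)$ for some $z\in\{u,u'\}$. Indeed, $s(u',u)=g(x)$ for some $x\in\{u,u'\}^k$, and we can take $z=x_j$.

Let $f$ be the complete tree of copies of $g$ with $(k+2)q$ levels, with a copy of $g_0$ at each leaf. Put $K=K(f)$. We show that $K$ is empty.

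**Step 4: at most $\log q$ leaves meet $K$.** Number these leaves $1,\dots,r$, and choose a variable $y_i\in K$ in leaf $i$. By Step 1, some free pair $\{a_i,a_i'\}$ of distinct values is not an edge of $\Gamma_f(K,y_i)$.

Filling leaf $i$ with $a_i$ gives the value $a_i$. Changing only $y_i$ to $a_i'$ gives a value $b_i$. We have $b_i\ne a_i$, since $\{a_i,a'_i\}$ is not an edge. The pair $\{a_i,b_i\}$ is free, as it is a polynomial image of a free pair.

Fix the other leaves, and consider the $2^r$ ways to give each leaf $i$ a value in $\{a_i,b_i\}$. Suppose that two of them give the same value at the root and differ at leaf $i$. Realize the difference at leaf $i$ by the two inputs just described. Realize each other difference by two inputs that agree on $K(g_0)$, using Step 2, and use equal inputs elsewhere. By (2), the resulting inputs of $f$ agree on $K\setminus\{y_i\}$. Then $\{a_i,a_i'\}$ is an edge, a contradiction. All $2^r$ root values are therefore distinct, and $2^r\le q$.

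**Step 5: no leaf meets $K$.** Suppose that $y\in K$, and follow the path from its leaf to the root. Call a copy of $g$ on this path *clean* if none of its branches off the path meets $K$. By Step 4, fewer than $q$ copies are not clean. There is therefore a run of $k+1$ consecutive clean copies. The path enters two of them through the same argument $j$.

Let $u\to_ju'$. We construct two inputs of $f$. In the subtree that enters the run along the path, set all variables to $u$, except that $y=u'$ in the second input. The values entering the run are $u$ and $v=s(u',u)$ for some binary $s\in\mathcal C$.

For the second input, fill all side branches of the run with $v$, so that the value stays $v$. For the first input, use the side branches of the two copies entered through $j$ to move from $u$ to $v$, as Step 3 allows. At the other copies in the run, preserve the current value by idempotence. Give all remaining variables the same values in both inputs.

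The two inputs have the same root value. Since the run is clean, they agree on $K\setminus\{y\}$. Thus $\Gamma_f(K,y)$ contains the connected graph of $\to_j$, contradicting rigidity. $\square$

## 6 Hard Sample Spaces

Suppose that a polymorphism preserves a set $B$ of size $q\ge2$ and restricts to a blurring operation $t$ on it. By Theorem 2, this holds whenever $\Delta$ is not solvable. Let $t$ have arity $k\ge2$, with its arguments ordered as in (1).

All solutions in this section lie in $B^n$. Every call then asks for a solution in some set $R\subseteq B^n$ that is closed under $t$. This is the only property of side formulas that we use. Set
$$p=8k2^k,\qquad\varepsilon=1/p,\qquad\rho=2^{-p}(2q)^{-k-2}.$$

### 6.1 Closed sets and random patterns

A *pattern* is a vector $w\in(B\cup\{*\})^n$. For a distribution $\nu$ on $B$, let $\nu[w]$ be the distribution obtained by filling the stars independently from $\nu$.

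Let $W$ be a random pattern whose coordinates are independently $*$ with probability $\rho$, and otherwise uniform in $B$. After filling, each coordinate has distribution $\mu=(1-\rho)\,\mathrm{unif}+\rho\nu$. Let $\Phi(\nu)$ be the distribution of $t$ applied to $k$ independent samples from $\mu$.

**Theorem 3.** *For every $n$, every $\nu$, and every $R\subseteq B^n$ closed under $t$,*
$$\mathbb E_W\big[\nu[W](R)^{\varepsilon}\big]\le\big(\Phi(\nu)^{\otimes n}(R)\big)^{8\varepsilon}.$$

A hash cell of density $\beta<1$ would have density close to $\beta$ under all the measures involved. The left side would be about $\beta^\varepsilon$ and the right side about $\beta^{8\varepsilon}$. The theorem rules out this behavior for closed sets.

*Proof.* Let $(W^j,Y^j)$, $j=1,\dots,k$, be independent, with $W^j$ distributed as $W$ and $Y^j\sim\nu[W^j]$. For $0\le j\le k$, define a *record* $O^j$ coordinate by coordinate. The entry $O^j_i$ contains $W_i^{j+1},\dots,W_i^k$, together with

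- the value $t(Y_i^1,\dots,Y_i^k)$, if none of these pattern entries is a star;
- the values $Y_i^1,\dots,Y_i^j$, otherwise.

Thus $O^k=t(Y^1,\dots,Y^k)$, while $O^0$ carries the same information as $(W^1,\dots,W^k)$. We need two properties of the records.

First, $O^j_i$ is a function of $Y^1_i,\dots,Y^j_i,W^{j+1}_i,\dots,W^k_i$. Given $(W^j,Y^j)$, the record $O^j$ is therefore obtained by passing the coordinates of $Y^j$ independently through a Markov kernel $M_j$. Each edge $\{u,u'\}$ of the graph in (1) supplies an output that has probability at least $(2q)^{1-k}$ under both $M_j(\cdot\mid u)$ and $M_j(\cdot\mid u')$. Hence Lemma 1 below applies to $M_j$.

Second, $O^{j-1}$ contains $W^j$ and is independent of $Y^j$ given $W^j$. Moreover, $O^j=f_j(O^{j-1},Y^j)$ for a function $f_j$, since each entry $O_i^{j-1}$ holds either the required value of $t$ or all of $Y_i^1,\dots,Y_i^{j-1}$.

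Write $a(w)=\nu[w](R)$. Let $h_k$ be the indicator of $R$, and define functions with values in $[0,1]$ by
$$h_{j-1}(O^{j-1})=a(W^j)^\varepsilon\ \mathbb E_{\tilde Y^j}\,h_j\big(f_j(O^{j-1},\tilde Y^j)\big).$$
Here $\tilde Y^j$ has distribution $\nu[W^j]$ conditioned on $R$, and the value is zero if $a(W^j)=0$. By the two properties and Hölder's inequality, whenever $a(w)>0$,
$$\mathbb E[h_{j-1}\mid W^j=w]=a(w)^{\varepsilon-1}\,\mathbb E_{\nu[w]}\big[\mathbf 1_R\cdot M_j^{\otimes n}h_j\big]\le\|M_j^{\otimes n}h_j\|_{L^p(\nu[w])}.$$
Averaging over $w$ and using Lemma 1 gives
$$\mathbb Eh_{j-1}\le(\mathbb Eh_j^2)^{1/2}\le(\mathbb Eh_j)^{1/2}.$$

Since $R$ is closed under $t$, we always have $t(\tilde Y^1,\dots,\tilde Y^k)\in R$. Unwinding the definition therefore gives $h_0=\prod_ja(W^j)^\varepsilon$. We conclude that
$$\big(\mathbb E\,a(W)^\varepsilon\big)^k=\mathbb Eh_0\le(\mathbb Eh_k)^{2^{-k}}=\big(\Phi(\nu)^{\otimes n}(R)\big)^{2^{-k}}.$$
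The result follows because $1/(k2^k)=8\varepsilon$. $\square$

The lemma is a hypercontractive inequality. Its extension from one coordinate to many follows the usual argument [21].

**Lemma 1.** *Let $M$ be a Markov kernel from $B$ to a finite set $\Omega$. Join $u$ and $u'$ if some output has probability at least $(2q)^{1-k}$ under both, and suppose that this graph is connected. Then every $h:\Omega^n\to[0,\infty)$ satisfies*
$$\mathbb E_W\|M^{\otimes n}h\|^2_{L^p(\nu[W])}\le\mathbb E_{(\mu M)^{\otimes n}}\,h^2.$$

*Proof.* First let $n=1$. Put $g=Mh$, $\delta=\max g-\min g$, and
$$V=\sum_{u,\omega}\mu(u)M(\omega\mid u)\big(h(\omega)-g(u)\big)^2=\mathbb E_{\mu M}h^2-\mathbb E_\mu g^2.$$
Since $\mu(u)\ge1/(2q)$, the values of $g$ at adjacent vertices differ by at most $2\sqrt{(2q)^kV}$. Connectivity gives $\delta^2\le(2q)^{k+2}V$.

Let $m=\mathbb E_\nu g$. We claim that $\|g\|^2_{L^p(\nu)}\le m^2+2^p\delta^2$. If $m\le\delta$, this follows from $g\le2\delta$. Otherwise write $g=m(1+\xi)$, where $\mathbb E_\nu\xi=0$ and $|\xi|\le\delta/m<1$. The binomial expansion gives $\mathbb E_\nu(1+\xi)^p\le1+2^p\delta^2/m^2$, and the claim follows since $p\ge2$.

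The left side of the lemma is therefore at most
$$(1-\rho)\,\mathbb E_{\rm unif}\,g^2+\rho\,\mathbb E_\nu g^2+\rho2^p\delta^2\le\mathbb E_\mu g^2+V=\mathbb E_{\mu M}h^2.$$

For $n>1$, write $W=(W_1,W')$ and let $H(\omega)=\|M^{\otimes(n-1)}h(\omega,\cdot)\|_{L^p(\nu[W'])}$. By the triangle inequality,
$$\|M^{\otimes n}h\|_{L^p(\nu[W])}\le\|MH\|_{L^p(\nu[W_1])}.$$
Square both sides and average over $W_1$, using the case $n=1$. Then average over $W'$, using induction for each $\omega$. $\square$

### 6.2 Nested clusters

Clusters of unequal sizes are used in [1] to expose the bias of local search. We use a random sequence of clusters, each of which hides the later ones. Let
$$L=\left\lfloor\frac{\log\big(n/(12\log N)\big)}{\log(1/\rho)}\right\rfloor.$$
If $c$ is small enough, then $L\ge1$ and $L=\Omega(\log(n/\log N))$ throughout the range of Theorem 1(c).

Start with the pattern $w_0=*^n$. Obtain $w_{l+1}$ from $w_l$ by keeping each star independently with probability $\rho$, and otherwise replacing it with a uniform element of $B$. Let $\nu_L$ be uniform, and let $\nu_l=\Phi(\nu_{l+1})$ for $l<L$.

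Given the patterns, let $X_l$ be a list of independent samples from $\nu_l[w_l]$. The lists $X_0,\dots,X_{L-1}$ have length $N$, and $X_L$ has length $N^2$. The solutions of $F$ are the entries of these lists.

The solver scans $X_0,X_1,\dots,X_L$ in order and returns the first entry in the requested set. It chooses auxiliary values by a fixed rule that depends only on that entry and the side formula. Let $S^*$ be the set of solutions that occur only in $X_L$.

### 6.3 Analysis

*Proof of Theorem 1(c).* Append to the sampler a call that fixes all variables to its output. If the output is in $S^*$, this call returns an entry of $X_L$. It therefore suffices to bound the probability that any call does so.

Fix the sampler's coins. We may assume that it makes exactly $T\le N^\varepsilon$ calls on every sequence of answers, by defining its behavior arbitrarily on inconsistent sequences.

**Fixing the times of progress.** Suppose that some call returns an entry of $X_L$. For $l<L$, let $\tau_l$ be the first call that returns an entry from a list of index greater than $l$. There are at most $T^L$ possible sequences $\tau_0\le\dots\le\tau_{L-1}$. Fix one of them.

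Consider a simulated run in which call $i$ is answered using only the lists of index at most $|\{l:\tau_l\le i\}|$. If the real run has the fixed sequence of times, the two runs coincide. Let $R_l$ be the set requested in call $\tau_l$ of the simulated run. It depends only on $X_0,\dots,X_l$.

Call level $l$ *fresh* if $l\in\{0,L\}$ or $\tau_l>\tau_{l-1}$. Let $E_l$ be the event that

- $R_l$ contains no entry of $X_l$, if $l<L$; and
- $R_{l-1}$ contains an entry of $X_l$, if $l\ge1$ and $l$ is fresh.

If the real run has the fixed times, then $E_0,\dots,E_L$ all occur.

**A potential.** Let $\mathcal F_l$ denote the history $w_0,X_0,\dots,X_{l-1},w_l$. Define
$$a_l=\nu_l[w_l](R_l),\qquad b_l=\nu_l[w_l](R_{l-1}),\qquad\psi_l=\min\{1,N^2b_l\}^\varepsilon,$$
with $\psi_0=1$. The quantities $b_l$ and $\psi_l$ are determined by $\mathcal F_l$.

By idempotence, the restriction of $R_l$ to the completions of $w_l$ is closed under $t$. Applying Theorem 3 on the starred coordinates gives
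$$\mathbb E[\psi_{l+1}\mid\mathcal F_l,X_l]\le N^{2\varepsilon}a_l^{8\varepsilon}.\tag{3}$$
This is also true, trivially, if no stars remain. Put $\eta=N^{-2\varepsilon}+T^{1/2}N^{-1/4}$. We claim that for $l<L$,
$$\mathbb E[\mathbf 1_{E_l}\,\psi_{l+1}\mid\mathcal F_l]\le\eta\,\psi_l.\tag{4}$$

Suppose first that $l$ is fresh. Then $\Pr[E_l\mid\mathcal F_l]\le\psi_l^2$. This is trivial for $l=0$, and otherwise follows from the bound $\min\{1,Nb_l\}$ on the probability that $R_{l-1}$ meets $X_l$. By (3), the outcomes with $a_l\le N^{-1/2}$ contribute at most $N^{-2\varepsilon}\psi_l$ to (4). By Lemma 2 below, the outcomes in $E_l$ with $a_l>N^{-1/2}$ have probability at most
$$\min\{\psi_l^2,\ TN^{-1/2}\}\le\psi_l\,T^{1/2}N^{-1/4}.$$
Since $\psi_{l+1}\le1$, this proves (4).

Suppose next that $l$ is not fresh. Then $R_l=R_{l-1}$ and $a_l=b_l$. If $b_l\le N^{-1/2}$, the right side of (3) is at most
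$$N^{-2\varepsilon}\min\{1,N^{2\varepsilon}b_l^\varepsilon\}=N^{-2\varepsilon}\psi_l.$$
If $b_l>N^{-1/2}$, then $\psi_l=1$ and $\Pr[E_l\mid\mathcal F_l]\le e^{-\sqrt N}\le\eta$. Again (4) holds.

Finally, $\Pr[E_L\mid\mathcal F_L]\le\min\{1,N^2b_L\}\le\psi_L$. Applying (4) for $l=L-1,\dots,0$ gives $\Pr[E_0\cap\dots\cap E_L]\le\eta^L$. We sum over the sequences of times, average over the coins, and use $\varepsilon\le1/64$ to obtain
$$\Pr[\text{output}\in S^*]\le(T\eta)^L\le(2N^{-\varepsilon})^L.$$

**Fixing the formula.** The number of stars in $w_L$ is binomial with mean at least $12\log N$. By a Chernoff bound, it is at least $6\log N$ except with probability at most $N^{-2}$. In that case, the entries of $X_L$ are distinct except with probability at most $N^4\cdot N^{-6}$.

The entries are thus distinct with probability at least $1/2$. Hence some instance has distinct entries in $X_L$ and satisfies
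$$\Pr[\text{output}\in S^*]\le2(2N^{-\varepsilon})^L\le N^{-\varepsilon L/2}$$
for large $n$. Since $L\le\sqrt N$, this instance has $N^2\le Z\le2N^2$ and $Z-|S^*|\le LN\le N^{-1/2}Z$. Taking $c$ small enough completes the proof. $\square$

The remaining lemma is a standard deletion argument; compare [22].

**Lemma 2.** *A deterministic procedure accesses a list of $N$ independent samples from a distribution $P$ through at most $T$ adaptive lookups. Each lookup returns the first entry in a chosen set, or reports that there is none. The probability that some set $R$ with $P(R)>\beta$ is reported to contain no entry is at most $T/(\beta N)$.*

*Proof.* Draw a list of $N+1$ samples and delete a uniformly random position. On the long list, at most $T$ positions are returned, and deleting any other position leaves the run unchanged. The two runs therefore differ with probability at most $T/(N+1)$.

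The deleted sample is independent of the short list. If the stated event occurs on the short list, the deleted sample falls in the first such $R$ with probability greater than $\beta$, and the runs then differ. $\square$

In the proof above, this lemma is applied conditionally on $\mathcal F_l$. The procedure consists of the simulated calls before $\tau_l$, followed by one lookup of $R_l$ in $X_l$.

## 7 Examples

**Boolean languages.** On $\{0,1\}$, Definition 1 says that $x\oplus y=z$ is expressible. Horn clauses are preserved by AND, and 2-clauses by majority. Neither language improves on unit clauses by more than a constant factor in the worst-case exponent, however many auxiliary variables are used.

**Modular equations.** Linear equations modulo any integer $m\ge2$ form a solvable language. The nonempty expressible sets of values are cosets $g+H$, and $\varphi(x)=x-g$ satisfies Definition 1.

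**Groups.** Let $D$ be a finite group, and let $\Delta$ consist of all cosets of subgroups of its powers. The nonempty expressible relations are again these cosets. If a subgroup $H$ has a homomorphism $\chi$ onto a nontrivial abelian group, then $gH$ supports addition through $\varphi(gh)=\chi(h)$.

Conversely, suppose that $H$ supports addition through $\varphi$. Given $x,y,z\in H$, choose $o,o'$ with $\varphi(o)=0$ and $\varphi(o')=\varphi(z)-\varphi(y)$. Cosets are closed under $(a,b,c)\mapsto ab^{-1}c$. Applying this operation to $(x,o,x)$, $(y,o,y)$ and $(y,o',z)$ gives
$$\varphi(xy^{-1}z)=\varphi(x)-\varphi(y)+\varphi(z).$$
Thus $\varphi-\varphi(1)$ is a homomorphism onto a nontrivial abelian group. It follows that $\Delta$ is solvable exactly when the group is solvable. The optimal exponent with polynomially many calls is bounded for $S_4$ and is $\Theta(\log n)$ for $S_5$.

**An NP-hard language.** On $D=\{0,1,2\}$, take all relations on $\{0,1\}$, together with equality and the unit constraints. The operation that returns $2$ if either argument is $2$, and otherwise returns its first argument, is a blurring polymorphism. Section 6 applies, so the ability to encode SAT does not by itself give a bounded exponent.

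## 8 Conclusions

We determined, up to a constant factor in the exponent, how much probability a black-box sampler with polynomially many calls can guarantee to every solution in the worst case. The classification covers all finite-domain languages with equality and unit constraints. Solvable languages give a bounded exponent with a bounded number of calls. For every other language, level-by-level exploration with Gibbs sweeps is optimal in this sense.

We have not determined the best constants, and we do not claim that every solvable language permits uniform sampling. The lower bound also leaves room for samplers that inspect the formula, rely on a particular solver, or place several copies of the formula in one call.
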